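# Optimal Rates for Squared and Discretized Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $T^{o(1)}$, the minimax $\ell_2$-calibration error of a forecaster who outputs distributions over predictions. The answer is $T^{\kappa\pm o(1)}$, where $\kappa$ is given by a variational formula in terms of the sign preservation game. Known estimates for that game give $0.2364<\kappa<0.2746$, so the $\tilde O(T^{1/3})$ rate of Fishelson et al. (2025) is not optimal. The same exponent governs KL-calibration, and full swap regret against strongly convex and smooth losses on an interval.

We also determine the minimax *discretized* calibration error for every grid spacing $\epsilon$. For $\epsilon\ge T^{-1/3}$ it equals $\epsilon^{\nu}T^{1/2\pm o(1)}$ for a constant $0.676<\nu<0.791$. The previous upper bound was $\tilde O(\sqrt{\epsilon T})$.

All upper bounds follow from one duality argument, which turns any hard instance into a strategy for the sign preservation game. The matching lower bounds come from strategies that rarely pass over the same point twice.

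## 1 Introduction

Swap regret compares a learner with every rule that replaces each of its actions by another. For a forecaster scored by the squared loss, it equals the $\ell_2$-calibration error: the total squared gap between each prediction and the frequency of the event on the rounds where that prediction was made.

Fishelson, Kleinberg, Okoroafor, Paes Leme, Schneider and Teng (2025) showed that this error can be kept at $\tilde O(T^{1/3})$. They run the reduction of Blum and Mansour (2007) on a grid of $n$ predictions, paying $\tilde O(n)$ for learning and $T/n^2$ for rounding. The same balance gives their bound for strongly convex and smooth losses, and the KL-calibration bound of Luo, Senapati and Sharan (2025). This paper identifies the optimal exponent for all three problems.

### 1.1 Online calibration and full swap regret

We use the model of Fishelson et al. In round $t$, the learner chooses a finitely supported distribution $\mathbf x_t$ on $[0,1]$ as a function of the past losses, and then sees a loss $\ell_t$. Its full swap regret is
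$$\mathsf{FullSwapReg}=\sum_p\ \sup_{p'\in[0,1]}\ \sum_{t=1}^T \mathbf x_t[p]\big(\ell_t(p)-\ell_t(p')\big).$$
For outcomes $b_t\in\{0,1\}$, we call this $\mathsf{Cal}$ under the squared loss $(p-b_t)^2$ and $\mathsf{KLCal}$ under the log loss. The *minimax* value is the best guarantee that holds on every sequence.

The rates are expressed through the following game. A pointer names at most $K$ cells of $[n]$, one at a time, with repeats allowed. After each move a labeler marks it $+$ or $-$. A plus *survives* if all later cells are strictly larger, and a minus survives if all later cells are strictly smaller. Let $S(n,K)$ be the smallest number of survivors that a deterministic labeler can guarantee, and let
$$\chi(a)=\lim_{n\to\infty}\log_n S(n,\lfloor n^a\rfloor).$$

**Theorem 1.** *Let*
$$\kappa=\max_{0\le a\le1}\frac{\chi(a)}{2+a}.$$
*Each of the following has minimax value $T^{\kappa\pm o(1)}$:*

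1. *the $\ell_2$-calibration error $\mathsf{Cal}$;*
2. *the KL-calibration error $\mathsf{KLCal}$;*
3. *full swap regret against $\alpha$-strongly convex, $\beta$-smooth, $G$-Lipschitz losses on $[0,1]$, for any constants $0<\alpha\le\min(\beta,G)$.*

*Moreover $0.2364<\kappa\le\gamma-\frac13<0.2746$, where $\gamma$ is the minimax exponent of $\ell_1$-calibration.*

The classical bound $\gamma\le2/3$ thus corresponds to the rate $T^{1/3}$, and every improvement for $\ell_1$-calibration now carries over to all three problems.

### 1.2 Discretized calibration

Suppose $1/\epsilon$ is an integer. Let $\mathsf{Cal}_\epsilon$ be the swap regret of the squared loss when both $p$ and $p'$ must be multiples of $\epsilon$. This is the quantity that Fishelson et al. bound by $\tilde O(\max(T^{1/3},\sqrt{\epsilon T}))$. We set $\mathsf{Cal}_0=\mathsf{Cal}$ and define
$$\Phi(T,\epsilon)=\max\Big\{S(n,K)\cdot\max\big(1,\epsilon\sqrt{T/K}\big)\ :\ 1\le K\le n\le 1/\epsilon,\ \ Kn^2\le T\Big\}.$$

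**Theorem 2.** *Uniformly in $\epsilon$, the minimax value of $\mathsf{Cal}_\epsilon$ lies between $T^{-o(1)}\Phi(T,\epsilon)$ and $\tilde O(\Phi(T,\epsilon))$. For $\epsilon\ge T^{-1/3}$ it equals $\epsilon^\nu T^{1/2\pm o(1)}$, where*
$$\nu=1-\max_{0\le a\le1}\big(\chi(a)-a/2\big)\in(0.676,\,0.791).$$

| Problem | Previous upper bound | Minimax rate |
|---|---|---|
| $\mathsf{Cal}$ and $\mathsf{KLCal}$ | $\tilde O(T^{1/3})$ | $T^{\kappa\pm o(1)}$ |
| Strongly convex, smooth losses | $\tilde O(T^{1/3})$ | $T^{\kappa\pm o(1)}$ |
| $\mathsf{Cal}_\epsilon$ for $\epsilon\ge T^{-1/3}$ | $\tilde O(\sqrt{\epsilon T})$ | $\epsilon^{\nu}T^{1/2\pm o(1)}$ |

The results have three limitations. We have no closed form for $\kappa$ or $\nu$. The optimal learners come from the minimax theorem, and we do not claim that they are efficient. Finally, the upper bounds concern the error of the distributions $\mathbf x_t$, also called pseudo-calibration. If one prediction is sampled in each round, our lower bounds still hold by Jensen's inequality, but our upper bounds are not asserted.

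**Techniques.** By duality, a hard instance is a random loss sequence together with a random swap function. At each prediction, the conditional mean of the swap is a martingale. The swap can profit from *drift*, by pointing toward the current minimizer of the expected loss. It can also profit from *noise*, by being correlated with the next loss.

We look at the coarsest scale at which noise matters. There we show that the future minimizers have a substantial chance of staying to the right, and also of staying to the left. This is a strategy for the pointer. A second-moment bound shows that frequently visited cells must have proportionally larger survival probabilities. Subsampling then leaves at most as many moves as cells, which explains the constraint $a\le1$.

For the lower bound, we use that same constraint to build near-optimal pointer strategies that seldom pass over any point. We prescribe the desired conditional mean of the swap, and realize it by placing its compensator on survival events.

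### 1.3 Related work

**Calibration.** Foster and Vohra (1998) introduced adversarial calibration, and Hart (2025) gave a minimax proof of the $T^{2/3}$ rate for the $\ell_1$ error. Sign preservation is due to Qiao and Valiant (2021). Dagan et al. (2025) allowed cells to be reused and proved $\gamma<2/3$.

The closest works are Noarov (2026) and Zou (2026), who showed that this game determines $\gamma$ exactly. Their theorems concern the $\ell_1$ error, which does not depend on how often a prediction is used. By Cauchy–Schwarz they give a lower bound of about $T^{0.16}$ for the sampled $\ell_2$ error.

We use several ideas from this line of work. Nesting pointer strategies and turning cells into batches of coin flips go back to Qiao and Valiant. Oblivious pointers are from Dagan et al. Pruning by survival probability, and predicting just outside a cell so that drift dominates noise, appear in Chen (2026). Zou also handles repeated cells by filtering and subsampling, though with a different argument.

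**Swap regret.** Hu, Schneider and Wu (2026) obtained $\tilde O(\sqrt T)$ full swap regret for convex Lipschitz losses on an interval. When the forecaster must also compete with outside predictors, the exponent $1/3$ is optimal (Hu, Tian and Yang, 2026; Okoroafor, 2026). Theorem 1 separates calibration from those problems. Our first step is the standard duality for online learning (Abernethy et al., 2009).

## 2 Preliminaries

The notation $\tilde O$ hides powers of $\log T$ and constants depending on $\alpha,\beta,G$. A power of two may have a negative exponent. We write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$.

### 2.1 Sign Preservation

A *walk* on $[n]$ is a random sequence $c_1,\dots,c_\Lambda$ of cells, of bounded random length $\Lambda\ge0$. Given its first $k$ terms, let $q_k^+$ and $q_k^-$ be the probabilities that all later terms are, respectively, larger and smaller than $c_k$. Let $U(n,K)$ be the maximum of $\mathbb E\sum_k\min(q_k^+,q_k^-)$ over walks of length at most $K$.

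**Lemma 3.** *We have $U\le S\le2U$. Also, $S$ is nondecreasing in both arguments, and $S(jn,jK)\le2jS(n,K)$ for integers $j\ge1$.*

*Proof.* We follow Zou for the first claim. The inequality $U\le S$ is immediate. If the labeler may split each label between the two signs, the payoff is linear in its strategy, and the minimax theorem gives the value $U$. Rounding to the heavier sign at most doubles the payoff.

Monotonicity is clear. For the last claim, split $[jn]$ into $j$ boards. Run an optimal labeler on each, restarting it after every $K$ moves on that board. At most $2j$ labelers are used, and every survivor also survives in its own subgame. ∎

We use the following results, which apply to $S$ by Lemma 3.

**Fact 4.** *(a)* (Zou, 2026, Theorems 1–2 and Section 3.1.) *The limit $\chi(a)=\lim_n\log_nU(n,\lfloor n^a\rfloor)$ exists and is continuous. It satisfies $\chi(1)>0.70927$ and $\gamma=\max_{a\ge0}\frac{1+\chi(a)}{2+a}$.*

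*(b)* (Noarov, 2026.) $\gamma\le200/329$.

The two numerical estimates enter only the numerical intervals for $\kappa$ and $\nu$. By monotonicity, the convergence to $\chi$ is uniform on $[0,1]$.

### 2.2 Subsampling

**Lemma 5.** *Let $A$ be a random set of rounds, each with a cell $i_t$ in an ordered set of size $n$. Suppose that $\{t\in A\}$ and $i_t$ are adapted to a filtration $(\mathcal F_t)$. Let $E_t^+$ be the event that at most $M$ rounds $r\ge t$ of $A$ have $i_r\le i_t$, and define $E_t^-$ using $i_r\ge i_t$. If $N\ge2M\ge2$ and $K\ge\mathbb E|A|/N$ is a positive integer, then*
$$\mathbb E\sum_{t\in A}\min_\pm\Pr(E_t^\pm\mid\mathcal F_t)\le4N\,S(n,K).$$

*Proof.* Keep each round of $A$ independently with probability $1/N$. Feed the kept cells to an optimal labeler, restarted every $K$ moves. The expected number of survivors is at most $2S(n,K)$.

A kept round labeled $\pm$ survives if $E_t^\pm$ holds and none of the at most $M$ offending later rounds is kept. Given the past, this has probability at least $\frac12\Pr(E_t^\pm\mid\mathcal F_t)$. ∎

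## 3 From Swap Regret to Weighted Bias

Fix a constant $\omega\in(0,1]$. A *score* is a function $u:\mathbb R\to\mathbb R$ with $u(0)\ge0\ge u(1)$ and
$$\omega(p'-p)\le u(p)-u(p')\le p'-p\qquad\text{for }p<p'.$$
Each score has a unique root in $[0,1]$, and averages of scores are scores. On $[-2,4]$, both scores and differences of two scores are bounded by $4$ in absolute value.

In the *bias game*, the learner plays distributions on a finite set $P\subset[-2,4]$ with weights $m(p)$, and the adversary plays scores $u_t$. The learner pays
$$\mathsf{Bias}=\sum_{p:\,N_p>0}m(p)\frac{B_p^2}{N_p},\qquad B_p=\sum_t\mathbf x_t[p]u_t(p),\qquad N_p=\sum_t\mathbf x_t[p].$$

**Lemma 6.** *Each of our problems has regret $O(\mathsf{Bias}+1)$ in a suitable bias game. The calibration problems use the scores $u_t(p)=b_t-p$, and the weights are as follows.*

1. *For $\mathsf{Cal}$, and for strongly convex and smooth losses, $m(p)=1$.*
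2. *For $\mathsf{KLCal}$, $m(p)=2/\max(\min(p,1-p),1/T)$.*
3. *For $\mathsf{Cal}_\epsilon$, $m(p)=\epsilon/\mathrm{dist}(p,H)$, where $H=\epsilon(\mathbb Z+\frac12)$.*

*Proof.* We map each $p$ to a legal action. Allowing a separate swap for each $p$ can only increase regret, so we may treat each $p$ separately. For calibration, let $y=p+B_p/N_p\in[0,1]$ be the average outcome at $p$.

(1) For $\mathsf{Cal}$, clip $p$ to $[0,1]$, which moves it closer to $y$. For general losses, extend $\ell_t'$ to $\mathbb R$ with slope $\alpha$. Put
$$w=1+2G/\alpha,\qquad x(p)=wp-G/\alpha,\qquad u_t(p)=-\ell_t'(x(p))/(\beta w).$$
Then $u_t$ is a score with $\omega=\alpha/\beta$. Play the clipping $x$ of $x(p)$ to $[0,1]$. Strong convexity and monotonicity of $\ell_t'$ give
$$\ell_t(x)-\ell_t(x')\le\ell_t'(x(p))(x-x')-\tfrac\alpha2(x-x')^2\qquad\text{for all }x'\in[0,1].$$
So the regret at $p$ is at most $(\beta w)^2B_p^2/(2\alpha N_p)$.

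(2) Play the clipping $x$ of $p$ to $[1/T,1-1/T]$. The regret at $p$ is $N_p\,\mathrm{KL}(y\|x)$, and
$$\mathrm{KL}(y\|x)\le\frac{(y-x)^2}{x(1-x)}\le m(p)(y-p)^2+\frac2T.$$

(3) Play the legal grid point $x$ nearest to $p$. Let $e$ be the distance from $y$ to the set of points that round to $x$. The regret at $p$ is at most $N_p(2\epsilon e+e^2)$. If $e>0$, then $|y-p|\ge d+e$, where $d=\mathrm{dist}(p,H)\le\epsilon/2$. Hence $2\epsilon e+e^2\le(\frac{\epsilon}{2d}+1)(y-p)^2\le m(p)(y-p)^2$. ∎

## 4 Upper Bound Template

Let the scores come from a finite set $\mathcal U$. The template has three ingredients.

- A *variance scale* $\rho(\mu)$ for each $\mu\in[0,1]$, which is a power of two in $[1/T,1]$. Whenever the mean of a random $u\in\mathcal U$ has root $\mu$, we require $\mathrm{Var}(u(p))\le16\rho(\mu)$ for all $p\in[-2,4]$. Each level set $\{\mu:\rho(\mu)=\rho\}$ must meet $O(1)$ dyadic intervals of length $\rho$. The choice $\rho\equiv1$ always qualifies.
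- A *representative* point in every dyadic interval $[i\delta,(i+1)\delta)$.
- Weights $m$, which lie in $[1,T^2]$ on the set $P$ defined next.

The *scales* of $\mu$ are the powers of two $\delta$ with $\sqrt{\rho(\mu)/T}\le\delta\le\rho(\mu)$. Its *cell* at scale $\delta$ is $i=\lfloor\mu/\delta\rfloor$. Its left and right *walls* are the representatives of the intervals numbered $i-2$ and $i+2$. Their distances from $\mu$ are between $\delta$ and $3\delta$. Let $P$ be the set of all walls.

The *weight level* of $\mu$ at scale $\delta$ is the largest weight of its walls at scales $\delta$ and $\min(2\delta,\rho(\mu))$, rounded down to a power of two. Let $n(\rho,\delta,\lambda)$ count the cells at scale $\delta$ that contain a point of variance scale $\rho$ and weight level $\lambda$.

**Theorem 7.** *Some learner guarantees, on every sequence of scores from $\mathcal U$,*
$$\mathsf{Bias}\le\tilde O\Big(\max_{\rho,\delta,\lambda}\ \lambda\rho\cdot S\big(n,\min(n,\lceil T\delta^2/\rho\rceil)\big)\Big),$$
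*where $n=n(\rho,\delta,\lambda)$ and the maximum is over triples with $n\ge1$.*

The proof is in Appendix A.

## 5 Upper Bounds for Full Swap Regret and Calibration

**Theorem 8.** *The three problems of Theorem 1 have minimax value $\tilde O(\Phi(T,0))$, and $\mathsf{Cal}_\epsilon$ has minimax value $\tilde O(\Phi(T,\epsilon))$.*

*Proof.* By Lemma 6, it suffices to bound each term in Theorem 7.

**Case 1: unit weights.** Take $\rho\equiv1$ and any representatives. For general losses, replace each score by one from a fixed finite family that agrees with it to within $1/T$ on $P$. This changes $\sqrt{\mathsf{Bias}}$ by at most $T^{-1/2}$.

Here $\lambda=1$ and $n\le2/\delta$. The pair $n_0=1/\delta$, $K_0=\min(n_0,\lfloor T\delta^2\rfloor)$ is feasible for $\Phi(T,0)$. By Lemma 3, the term is at most $4S(n_0,K_0)$.

**Case 2: log loss.** Take any representatives, and let $\rho(\mu)$ be $\frac18\max(\min(\mu,1-\mu),16/T)$, rounded down to a power of two. The variance is $\mu(1-\mu)\le16\rho$. Each level set lies within $16\rho$ of $\{0,1\}$, so $n=O(\rho/\delta)$. Walls lie within $3\rho$ of $\mu$, so $\lambda\rho\le4$. Apply Lemma 3 with the feasible pair $n_0=\rho/\delta$, $K_0=\min(n_0,\lfloor T\delta^2/\rho\rfloor)$.

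**Case 3: discretized predictions.** Take $\rho\equiv1$. In each interval of length $\delta$, choose a representative at distance at least $\min(\delta,\epsilon)/8$ from $H$. Then $\lambda\le8\max(1,\epsilon/\delta)$. Scales $\delta\ge\epsilon$ are handled as in Case 1, with $n_0\le1/\epsilon$.

If $\delta<\epsilon$, every counted cell lies within $6\delta+\epsilon/\lambda=O(\epsilon/\lambda)$ of $H$. So $n\le j/\epsilon$ for an integer $2\le j=O(\epsilon/(\lambda\delta))$. The pair $n_0=1/\epsilon$, $K_0=\min(n_0,\lfloor T\delta^2\rfloor)$ is feasible. Lemma 3 bounds the term by
$$2j\lambda\,S(n_0,K_0)=O(\epsilon/\delta)\,S(n_0,K_0)=O\big(\epsilon\sqrt{T/K_0}\big)\,S(n_0,K_0).\qquad∎$$

## 6 Matching Lower Bounds

A walk is *$q$-balanced* if $q_k^+,q_k^-\ge q$ always. Its *value* is $q\,\mathbb E\Lambda$. A step $(c_j,c_{j+1})$ *passes* a cell if that cell lies between $c_j$ and $c_{j+1}$, endpoints included. A walk is *$R$-sparse* if its terms are distinct and, given any prefix, each cell is passed by at most $R$ further steps in expectation.

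When there are no more moves than cells, sparsity costs almost nothing.

**Lemma 9.** *Fix $\zeta\in(0,1)$ with $1/\zeta$ an integer. For all large $n$ and all $K\le n$, there is a balanced, $O_\zeta(\log n)$-sparse walk on at most $n^{1-\zeta}$ cells, with length at most $K$ and value at least $n^{-5\zeta}S(n,K)$.*

A sparse walk gives an adversary.

**Theorem 10.** *Take a balanced, $R$-sparse walk on $[n]$ with $R\ge1$, length at most $K$ and value $V$. Let $0<\delta\le\min(\eta,1/64)$, and let $\mu_1<\dots<\mu_n$ be points of $[\frac14,\frac34]$ with gaps at least $5R\eta$. Suppose that for every legal prediction $p$:*

- *$|\mu_c-p|\ge\eta/2-\delta$ for all $c$;*
- *$p+\eta$ is legal if $p\le\mu_n$, and $p-\eta$ is legal if $p>\mu_1$.*

*If $T\ge K/\delta^2$, then the minimax value of $\mathsf{Cal}_\epsilon$ is $\Omega\big(\frac\eta\delta\cdot\frac{V}{R\log(2n)}\big)$.*

Both are proved in Appendix B. We can now finish the main theorems.

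*Proof of Theorem 2.* The upper bound is Theorem 8. For the lower bound, fix $\zeta$ and let $(n,K)$ attain $\Phi(T,\epsilon)$. Suppose first that $n$ is large, and take the walk of Lemma 9, with $R$ an integer.

- If $\epsilon\sqrt{T/K}\le1$, take $\delta=\eta\in[1/n,2/n]$, a multiple of $\epsilon$ when $\epsilon>0$.
- Otherwise take $\eta=\epsilon$ and $\delta=\sqrt{K/T}$, and choose the points $\mu_c$ in $H$.

In both cases, points spaced $5R\eta$ apart span $O(Rn^{-\zeta})=o(1)$, so Theorem 10 applies. It gives the lower bound $\Omega_\zeta(T^{-6\zeta}\Phi(T,\epsilon))$.

If $n$ is bounded in terms of $\zeta$, it suffices to force error $\Omega(\max(1,\epsilon\sqrt T))$. One of the two constant outcome sequences forces error $1/4$. When $\epsilon\sqrt T>64$, apply Theorem 10 to the one-term walk, with $\mu_1\in H$, $\eta=\epsilon$ and $\delta=T^{-1/2}$. Since $\zeta$ is arbitrary, the lower bound follows.

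For $\epsilon\ge T^{-1/3}$ we have $\Phi(T,\epsilon)=\epsilon\sqrt T\max_{K\le1/\epsilon}S(1/\epsilon,K)/\sqrt K$, which gives the formula for $\nu$. Fact 4 yields
$$0.20927<\chi(1)-\tfrac12\le\max_{a\le1}\big(\chi(a)-a/2\big)\le3\gamma-\tfrac32<0.324.\qquad∎$$

*Proof of Theorem 1.* Uniform convergence to $\chi$ gives $\Phi(T,0)=T^{\kappa\pm o(1)}$. Theorem 8 gives the upper bounds, and Theorem 2 gives the lower bound for $\mathsf{Cal}$. This lower bound transfers to $\mathsf{KLCal}$ by Pinsker's inequality. It transfers to the third problem because that loss class contains $\frac\alpha2(p-b)^2$ for $b\in\{0,1\}$.

Finally, $\kappa\ge\chi(1)/3>0.2364$, while for $a\le1$,
$$\frac{\chi(a)}{2+a}\le\gamma-\frac1{2+a}\le\gamma-\frac13\le\frac{271}{987}<0.2746.\qquad∎$$

## Appendix A. Analysis of the Template

We prove Theorem 7. We may assume that $T$ is large, and we set $L=\lceil20\log_2T\rceil$.

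### A.1 The dual problem

We have
$$m(p)\frac{B_p^2}{N_p}=\max_{|\theta|\le4T^2}\Big(2\theta B_p-\frac{\theta^2N_p}{m(p)}\Big).$$
So we may let the adversary choose a function $\theta:P\to[-4T^2,4T^2]$ along with the scores. A learner is a point in a finite product of simplices, and the payoff is now linear in that point. By the minimax theorem and Carathéodory's theorem, the adversary has an optimal, finitely supported law on $(u_1,\dots,u_T,\theta)$.

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on $\mathcal F_t=\sigma(u_1,\dots,u_{t-1})$. Against a fixed law the learner minimizes each round separately. The value of the game is therefore $\mathbb E\sum_tg_t$, where
$$g_t=\min_{p\in P}\mathbb E_t\big[2\theta(p)u_t(p)-\theta(p)^2/m(p)\big].$$

Let $\bar u_t=\mathbb E_tu_t$, let $\mu_t$ be its root, and let $\xi_t=u_t-\bar u_t$. Define, as functions of $p$,
$$h_t=\mathbb E_t\theta,\qquad s_t=\mathbb E_t\theta^2/m,\qquad\sigma_t=\mathbb E_t[\theta\xi_t].$$
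At every $p\in P$,
$$2h_t\bar u_t+2\sigma_t\ge g_t+s_t.\tag{1}$$
Since $|\xi_t|\le4$ and $e^x\le1+x+x^2$ for $|x|\le1$, we also have
$$\mathbb E_te^{y\xi_t(p)}\le e^{16\rho(\mu_t)y^2}\qquad\text{for }|y|\le1/4.\tag{2}$$

### A.2 Choosing a scale

Rounds with $g_t<1/T$ contribute at most $1$, so we discard them. Call a wall $p$ of $\mu_t$ *drifting* if $h_t\bar u_t\ge(g_t+s_t)/4$ at $p$, and *noisy* otherwise. At a noisy wall of scale $\delta$,
$$\sigma_t\ge\frac{g_t+s_t}4\qquad\text{and}\qquad\sigma_t\ge|h_t\bar u_t|\ge\omega\delta|h_t|.\tag{3}$$
The first inequality follows from (1). The second follows from the first if $h_t\bar u_t\ge0$, and from (1) otherwise.

Suppose that no wall of $\mu_t$ is noisy. Take a wall at the finest scale, where $\delta^2\le4\rho/T$. Then $g_t+s_t\le12\delta|h_t|\le12\delta\sqrt{ms_t}$. Hence $g_t\le36m\delta^2=O(\lambda\rho/T)$, and these rounds contribute $O(\max\lambda\rho)$.

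For each other round, take the coarsest scale $\delta$ with a noisy wall, and choose such a wall $z_t$, preferring the left one. Let $i_t=\lfloor\mu_t/\delta\rfloor$. Classify the round by:

- the scale $\delta$, the variance scale $\rho$ and the weight level $\lambda$;
- the side of $z_t$ and the residue of $i_t$ modulo $8$;
- the powers of two $g,\sigma$ with $g_t\in[g,2g)$ and $\sigma_t(z_t)\in[\sigma,2\sigma)$.

There are $O(\log^5T)$ classes, and the class of round $t$ is $\mathcal F_t$-measurable. Fix a class $A$, and put $n=n(\rho,\delta,\lambda)$. It suffices to prove
$$g\,\mathbb E|A|\le\tilde O(\lambda\rho)\,S\big(n,\min(n,\lceil T\delta^2/\rho\rceil)\big).\tag{4}$$
Within $A$, the cell determines $z_t$, and (3) gives
$$g+s_t(z_t)\le8\sigma,\qquad|h_t(z_t)|\le2\sigma/(\omega\delta).\tag{5}$$

**The top scale.** Suppose $\delta=\rho$. Fix a cell and evaluate everything at its noisy wall. Since $\sigma_t=\mathbb E_t[(h_{t+1}-h_t)\xi_t]$, each round of $A$ in this cell has $\mathbb E_t(h_{t+1}-h_t)^2\ge\sigma^2/(16\rho)$. At the first such round, $\mathbb E_t\theta^2\le16\lambda\sigma$ by (5). Orthogonality of martingale increments therefore bounds the expected number of such rounds by $256\lambda\rho/\sigma$. There are $O(1)$ cells and $g\le8\sigma$, so (4) holds.

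From now on $\delta<\rho$. Then in every round of $A$, both walls at scale $2\delta$ are drifting. These walls and $z_t$ lie within $6\delta$ of $\mu_t$. By the residue condition, any round of $A$ in another cell has its root at least $\delta$ beyond all three.

### A.3 Draining a prediction

Set $M=\lceil64\rho L^2/(\omega\delta)^2\rceil$. Say that a round $r\in A$ *drains* $p$ if
$$\mathbb E_r\big[\theta(p)(\xi_r(p)-d_r)\big]\ge0$$
for some $\mathcal F_r$-measurable $d_r\in[\omega\delta,4]$. This happens in two cases:

- if $\mu_r\le p-\delta$, by (1) with $d_r=-\bar u_r(p)$;
- if $p=z_r$, by (3) with $d_r=\omega\delta$.

A positive conditional mean of $\theta(p)$ must come from futures with few draining rounds.

**Lemma 11.** *Let $\tau\le T+1$ be a stopping time. Let $D$ be a set of rounds $r\ge\tau$ that drain $p$, with $\{r\in D\}\in\mathcal F_r$. Then*
$$\mathbb E_\tau\big[\theta(p)^+;\,|D|<M\big]\ge\tfrac12h_\tau(p)^+-O(T^{-18}).$$

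*Proof.* Let $y=\omega\delta/(32\rho)$. Let $W$ be the product of the positive factors $1+\frac yL(\xi_r-d_r)$ over the first $\min(M,|D|)$ rounds of $D$. Adding the factors one at a time, the draining inequality gives $\mathbb E_\tau[\theta W]\ge h_\tau$.

By (2), the $L$th power of each factor has conditional mean at most
$$e^{16\rho y^2-y\omega\delta}=e^{-\omega^2\delta^2/(64\rho)}.$$
So $\mathbb E_\tau W^L\le1$ and $\mathbb E_\tau[W^L;|D|\ge M]\le e^{-L^2}$. It follows that $\mathbb E_\tau[W;W>2]\le2^{1-L}$ and $\mathbb E_\tau[W;|D|\ge M]\le e^{-L}$. Therefore
$$h_\tau\le2\,\mathbb E_\tau[\theta^+;|D|<M]+4T^2(2^{1-L}+e^{-L}).$$
The right side is nonnegative, so it also bounds $h_\tau^+$. ∎

### A.4 Survival on both sides

For $t\in A$, scan the rounds of $A$ from $t$ onward. Let $R_t$ be the event that we meet $M$ rounds in cell $i_t$ before we meet $M$ rounds in smaller cells. Call $t$ *long* if $\Pr_t(R_t)\ge1/2$, and *short* otherwise. Make the same distinction with larger cells in place of smaller ones. This splits $A$ into four adapted subclasses.

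Fix a subclass $A'$. Let $E_t^\pm$ be the events of Lemma 5 for $A'$, with $LM$ in place of $M$.

**Lemma 12.** *For each cell there is a wall $p$ of weight less than $2\lambda$ such that, for every $t\in A'$ in that cell,*
$$\mathbb E_t\big[|\theta(p)|;\,E_t^+\big]\ge\frac{g+s_t(p)}{50\delta}.$$
*The same holds for $E_t^-$, possibly with another wall.*

*Proof.* We treat $E_t^+$. The other case follows by reversing the order and negating $\theta$ and the scores. The right side is $\Omega(1/T)$, so errors of size $O(T^{-18})$ are negligible.

**Case 1: the rounds of $A'$ are short.** Let $p$ be the left wall at scale $2\delta$. It is drifting and $0<\bar u_t(p)\le6\delta$, so $h_t(p)\ge(g+s_t(p))/(24\delta)$. Let $D$ consist of the later rounds of $A$ in smaller cells. Lemma 11 gives
$$\mathbb E_t[\theta(p)^+;|D|<M]\ge\frac{g+s_t(p)}{48\delta}-O(T^{-18}).$$

It remains to exclude many returns to the same cell. Let $t_j$ be the $(jM+1)$st round of $A'$ in this cell, counting from $t_0=t$. If $|D|<M$ but $E_t^+$ fails, then $t_{L-1}$ exists and $R_{t_0},\dots,R_{t_{L-2}}$ all occur. Each $R_{t_j}$ is decided before $t_{j+1}$ and has conditional probability less than $1/2$. So this event has probability at most $2^{1-L}$, and removing it costs $O(T^{-18})$.

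**Case 2: the rounds of $A'$ are long.** Let $p=z_t$. Let $\tau$ be the first round after one of the two counts defining $R_t$ reaches $M$, or $T+1$ if neither does. Let $Z$ be the sum of $\xi_r(p)$ over the rounds $r\in A\cap[t,\tau)$ in this cell. The sum has at most $M$ terms, and at least $M/2$ in expectation. Hence
$$\mathbb E_t[h_\tau Z]=\mathbb E_t[\theta Z]\ge\sigma M/2.$$

Applying (2) with $y=\pm\sqrt{L/(16\rho M)}$ gives $\Pr_t(|Z|>8\sqrt{\rho ML})\le2e^{-L}$. Since $|h_\tau Z|\le16T^3$ and $\sigma=\Omega(1/T)$, we conclude that
$$\mathbb E_t|h_\tau|\ge\frac{\sigma M/4}{8\sqrt{\rho ML}}\ge\frac{\sigma\sqrt L}{4\omega\delta}\ge\frac{6\sigma}{\omega\delta}.$$
By (5), $\mathbb E_th_\tau^+=\frac12(\mathbb E_t|h_\tau|+h_t)\ge2\sigma/(\omega\delta)$.

Now let $D$ consist of the rounds $r\ge\tau$ of $A$ with $i_r\le i_t$. All of them drain $p$. If $|D|<M$, then at most $3M$ rounds $r\ge t$ of $A$ have $i_r\le i_t$, so $E_t^+$ holds. Lemma 11 gives
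$$\mathbb E_t[\theta(p)^+;E_t^+]\ge\sigma/\delta-O(T^{-18}),$$
and (5) finishes the proof. ∎

### A.5 Summing over rounds

Let $a=\mathbb E|A'|$, which we may assume is positive. Lemma 12 and Cauchy–Schwarz give
$$\frac{g}{\Pr_t(E_t^+)}\le O(\lambda\delta^2)\,J_t,\qquad J_t=\frac{\mathbb E_t[\theta(p)^2/m(p);\,E_t^+]}{g+s_t(p)}\le1.$$

In any one cell, $E_t^+$ holds for at most $LM$ rounds of $A'$. So the expected sum of $J_t$ over that cell is at most
$$LM\cdot\mathbb E\left[\frac{\theta(p)^2/m(p)}{\min_t(g+s_t(p))}\right]=O(LM\log T).$$
To see the last bound, fix a power of two $v$ and stop at the first $t$ with $g+s_t(p)\le v$. The expectation of $\theta(p)^2/m(p)$ on the event of stopping is at most $v$. Only $O(\log T)$ values of $v$ are relevant.

The same bounds hold for $E_t^-$. Put $q_t=\min_\pm\Pr_t(E_t^\pm)$ and $N=\max(2LM,a/n)$. Since $\min(a,nLM)\le2aLM/N$ and $\delta^2M=\tilde O(\rho)$,
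$$\mathbb E\sum_{t\in A'}\frac1{q_t}\le\tilde O\Big(\frac{\lambda\delta^2}g\Big)\min(a,nLM)\le\tilde O(\lambda\rho)\,\frac a{gN}.$$

Let $K=\lceil a/N\rceil$. Then $K\le\min(n,\lceil T\delta^2/\rho\rceil)$, and Lemma 5 gives $\mathbb E\sum_{t\in A'}q_t\le4NS(n,K)$. By Cauchy–Schwarz,
$$a^2\le\Big(\mathbb E\sum_{t\in A'}q_t\Big)\Big(\mathbb E\sum_{t\in A'}\frac1{q_t}\Big)\le\tilde O(\lambda\rho)\,\frac ag\,S(n,K).$$
Summing over the four subclasses proves (4), and with it Theorem 7. ∎

## Appendix B. Missing Proofs from Section 6

### B.1 Proof of Lemma 9

Deleting terms of a walk, by a rule that depends only on the past, cannot destroy a survival event or increase the number of passes over a cell. Also, conditional bounds that hold given extra information remain true given the prefix alone. We use both facts below.

**A balanced walk.** Fix $K_0\le n_0$ and take a walk attaining $U(n_0,K_0)\ge S(n_0,K_0)/2$. Terms with $\min(q_k^+,q_k^-)<1/(4K_0)$ contribute at most $1/4$. Group the others by the dyadic range $[q,2q)$ of this minimum, and keep only the best group. The result is a $q$-balanced *base walk* of value
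$$v=\Omega\big(S(n_0,K_0)/\log(2K_0)\big).$$

**Nesting with random shifts.** Let $N_j=(2n_0)^j$, and let $\mathcal W_0$ be the one-term walk. To generate $\mathcal W_j$ on $[N_j]$, sample the base walk. Replace each term $c$ by an independent copy of $\mathcal W_{j-1}$, translated by $2(c-1)N_{j-1}$ plus an independent uniform element of $\{0,\dots,N_{j-1}-1\}$.

Copies belonging to different base cells occupy disjoint intervals in the same order. So a term survives in a given direction if its ancestors survive in that direction at all $j$ levels. Hence $\mathcal W_j$ is $q^j$-balanced, with value $v^j$ and length at most $K_0^j$.

**Counting passes.** Let $\Pi_j$ be the expected number of passes of $\mathcal W_j$, summed over all cells. Counting steps within and between copies gives $\Pi_j\le K_0\Pi_{j-1}+K_0N_j$. Since $K_0\le n_0$, induction gives $\Pi_j\le2K_0N_j$. After its random shift, a fresh copy of $\mathcal W_j$ therefore passes any fixed cell at most $2K_0$ times in expectation.

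The remainder of $\mathcal W_j$ after any term consists of at most $jK_0$ fresh shifted copies, each entered by one step. So it passes a fixed cell at most $R=jK_0(2K_0+1)$ times in expectation. In particular, each first visit to a cell is followed by at most $R$ returns in expectation. Deleting all returns leaves an $R$-sparse balanced walk of value at least $v^j/(R+1)$.

**Parameters.** For each $a\in\{0,\zeta,2\zeta,\dots,1\}$, fix $n_0$ so large that $K_0=\lfloor n_0^a\rfloor$ gives $v\ge(2n_0)^{\chi(a)-\zeta}$. Given $K\le n$, choose $a$ in this set with $n^a\le K<n^{a+\zeta}$. Take the largest $j$ with $N_j\le n^{1-\zeta}$.

The resulting walk has length at most $n^a\le K$, and $R=O_\zeta(\log n)$. For large $n$ its value is at least $n^{\chi(a)-3\zeta}$, while $S(n,K)\le n^{\chi(a)+2\zeta}$ by Lemma 3. ∎

### B.2 Proof of Theorem 10

**The outcomes.** Sample the walk, which is $q$-balanced, say. For each term $c_k$, play a *run* of independent outcomes with mean $\mu_{c_k}$. End the run after $\lfloor1/(512\delta^2)\rfloor$ rounds, or earlier if the sum of $b_t-\mu_{c_k}$ reaches $1/(32\delta)$ in absolute value. Let $Z_k$ be the final sum, so that $|16\delta Z_k|\le3/4$.

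By Kolmogorov's inequality, each run has full length with probability at least $1/2$. The number of rounds is thus at most $T$, and its expectation is $\Omega(\mathbb E\Lambda/\delta^2)$. Let $\mathcal G_k$ be generated by $c_1,\dots,c_k$ and the outcomes of the first $k$ runs.

**The swaps.** Fix a legal prediction $p$, and let $\mu_{c(p)}$ be a point nearest to it. Define:

- $s_k=+1$ if $\mu_{c_k}\ge p$, and $s_k=-1$ otherwise;
- $a_k=1$ if $c(p)\notin\{c_1,\dots,c_{k-1}\}$, and $a_k=\delta/(4R\eta)\le1/4$ otherwise;
- $Y_k=1+16\delta s_kZ_k$ if $c_k=c(p)$, and $Y_k=1$ otherwise.

Put $f_k=s_ka_kY_k$, with $f_{\Lambda+1}=0$, and let
$$d_k=|f_k|-s_k\,\mathbb E[f_{k+1}\mid\mathcal G_k].$$
Each $Y_k$ lies in $[\frac14,\frac74]$ and has conditional mean $1$ at the start of its run. So $\mathbb E[|f_{k+1}|\mid\mathcal G_k]\le a_{k+1}\le|f_k|$, which gives $0\le d_k\le3$. Telescoping yields
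$$\mathbb E\Big[\sum_{j\ge k}s_jd_j\,\Big|\,\mathcal G_k\Big]=f_k,\qquad\mathbb E\Big[\sum_{j\ge k}d_j\,\Big|\,\mathcal G_k\Big]\le|f_k|+2Ra_{k+1}.\tag{6}$$
For the inequality, note that $d_j$ is the conditional mean of $|f_j|-|f_{j+1}|+2|f_{j+1}|\mathbf 1[s_{j+1}\ne s_j]$, and that every sign change passes $c(p)$.

Finally, set
$$X_k=\frac{q\,d_k}{q_k^{s_k}}\ \mathbf 1\big[s_k(c_j-c_k)>0\text{ for all }j>k\big].$$
Then $0\le X_k\le d_k$ and $\mathbb E[X_k\mid\mathcal G_k]=qd_k$. We give weight $X_k$ to the legal swap $p\mapsto p+s_k\eta$. In round $t$, this swap gains $2\eta\big(s_k(b_t-p)-\eta/2\big)$.

**Every prediction loses in every round.** Let round $t$ belong to run $k$, and let $\mathbb E_t$ condition on $c_1,\dots,c_k$ and the earlier outcomes. We claim that
$$\mathbb E_t\sum_jX_j\big(s_j(b_t-p)-\eta/2\big)\ge q\delta/4.\tag{7}$$

For $j<k$, the variable $X_j$ is conditionally independent of $b_t$. It vanishes unless $s_j(\mu_{c_k}-p)\ge5R\eta$, so these terms are nonnegative. By (6), the remaining terms contribute at least
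$$q\,\mathbb E_t\big[|f_k|\big(s_k(b_t-p)-\eta/2\big)\big]-q\eta Ra_{k+1}.$$

If $c_k\ne c(p)$, then $|\mu_{c_k}-p|\ge5R\eta/2$ and $|f_k|=a_k=a_{k+1}$. The contribution is at least $qa_kR\eta\ge q\delta/4$.

If $c_k=c(p)$, then $|f_k|=Y_k$ because the terms of the walk are distinct. The contribution is at least
$$q\Big(16\delta\,\mu_{c_k}(1-\mu_{c_k})+\mathbb E_t[Y_k]\big(|\mu_{c_k}-p|-\tfrac\eta2\big)-\tfrac\delta4\Big)\ge q\big(3\delta-\tfrac74\delta-\tfrac14\delta\big)=q\delta.$$
This proves (7).

**Normalizing the weights.** Let $\Theta=\max_p\sum_kd_k$. By (6), the expected sum of the remaining $d_j$ is at most $3R$, both initially and after any run. Since $d_j\le3$, repeated use of Markov's inequality gives $\Pr(\sum_kd_k>9Ri)\le2^{-i}$ for integers $i\ge1$. The variables $d_k$ depend on $p$ only through $c(p)$ and the side of $\mu_{c(p)}$ on which $p$ lies. A union bound over these $2n$ cases gives $\mathbb E\Theta=O(R\log(2n))$.

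Fix any learner, and let $\mathsf{Reg}$ be its swap regret when the walk ends. At each $p$, the regret is nonnegative and at least the gain of any single swap. Averaging (7) over $p\sim\mathbf x_t$ and summing over rounds gives
$$\mathbb E[\Theta\cdot\mathsf{Reg}]\ge2\eta\cdot\frac{q\delta}4\cdot\Omega\Big(\frac{\mathbb E\Lambda}{\delta^2}\Big)=\Omega\Big(\frac\eta\delta V\Big).$$
So some outcome sequence of length at most $T$ has $\mathsf{Reg}=\Omega\big(\frac\eta\delta\cdot\frac V{R\log(2n)}\big)$.

**Padding.** On that sequence, either the upward swaps or the downward swaps account for half of the regret. In the first case append ones until round $T$, and in the second append zeros. The gains of those swaps cannot decrease, so the bound holds at horizon $T$. ∎
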